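# Tail Bounds of Optimal Order for the Mean of a Symmetric Finite Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bentkus, Geuze and van Zuijlen bounded the tail of the sample mean under a symmetry assumption motivated by auditing. We ask how much better any statistic can do when $n$ items are drawn without replacement from an exactly symmetric population of size $N$, with variance at most $\sigma^2$ and deviations at most $b$. For margins up to a small multiple of $(1-n/N)\sigma^2/b$ we determine the minimax error probability, up to absolute constants in the exponent and in front of it. Suppose that $n/N\to f\in(0,1)$. At a fixed confidence level $1-\alpha$, $\alpha\le 1/e$, the best margin has the order $N^{-1/2}$ of the sample mean if $(1-f)\log(1/\alpha)$ is large, but is $O(1/N)$ if this product is small. In the minimax mean squared error, symmetry replaces the finite population correction $1-f$ by a factor exponentially small in $1/(1-f)$.

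**Keywords**— Auditing, confidence bounds, minimax lower bounds, Hoeffding inequalities, finite populations, symmetry.

## 1 Motivation

An auditor who inspects only part of a financial statement has to report the mean error together with a margin. Bentkus, Geuze and van Zuijlen [2] assume that overstatements and understatements of each size are equally frequent, and they find the best bound on the tail of the sample mean that the exponential method can give. They note that the resulting confidence bound also depends on the statistic chosen. In this paper we optimize over that choice, and we take into account that a statement has finitely many items.

For the sample mean of independent variables the exponent of [2] cannot be improved, cf. [9]. For sampling without replacement, the inequalities of Hoeffding [7] were given a finite population correction by Serfling [10] and by Bardenet and Maillard [1]. Shekhar and Ramdas [11] give upper and lower bounds for the width of confidence intervals. Bickel and Lehmann [3] proved that under a variance bound the sample mean is minimax for squared error. None of these finite population results assumes symmetry.

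Estimation of a centre of symmetry has been studied extensively for independent observations, cf. [12, 6, 5]. There one can beat the rate $n^{-1/2}$ for favourable laws, such as the uniform, but not in the worst case. We show that in a finite population it can be beaten in the worst case, up to a certain confidence level, and we construct populations which show that it cannot be beaten at much higher levels.

## 2 Notation and presentation

Let $0<\sigma\le b<\infty$ and $1\le n<N$. We write
$$m=N-n,\qquad \theta=n/m .$$
The letters $c,C$ denote positive absolute constants, whose values may change from place to place.

**Definition 2.1** *A population $y_1\le\dots\le y_N$ is symmetric about $\mu$ if $y_i+y_{N+1-i}=2\mu$ for all $i$. The class $\mathcal P$ consists of the symmetric populations of size $N$, with any centre $\mu$, such that*
$$\max_i|y_i-\mu|\le b,\qquad \frac1N\sum_i(y_i-\mu)^2\le\sigma^2 .$$

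We observe the values of $n$ items drawn uniformly without replacement. The quantity of interest is
$$R(t)=\inf_T\ \sup_{\mathcal P}\ \mathbb P\{|T-\mu|>t\},$$
where the statistic $T$ may be randomized and may depend on $N,n,\sigma,b,t$.

Let us first see what the sample mean $\bar X$ achieves. By [7, Theorem 4], the expectation of a convex function of the sample sum is no larger than under sampling with replacement. The estimate of [2] therefore gives
$$\mathbb E e^{hn(\bar X-\mu)}\le\Big(1+\frac{\sigma^2}{b^2}(\cosh bh-1)\Big)^n .$$
For $t\le\sigma^2/b$, the choice $h=\pm t/\sigma^2$ yields $\mathbb P\{|\bar X-\mu|>t\}\le2e^{-nt^2/4\sigma^2}$. The same argument applies to the $m$ omitted items, whose mean differs from $\mu$ by $-\theta(\bar X-\mu)$. Since $\max(n,m\theta^2)\ge\theta N/2$, we get
$$\mathbb P\{|\bar X-\mu|>t\}\le2\exp\Big(-\frac{\theta Nt^2}{8\sigma^2}\Big)\qquad\text{for } 0\le t\le\frac{\sigma^2}{b}\,\frac mN. \tag{1}$$

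The optimal exponent contains one more term. Put
$$\psi_\theta(x)=x\log(1+\theta/x),\qquad x>0.$$
This function is increasing and concave, it vanishes at $0+$, and
$$\tfrac12\min(x,\theta)\le\psi_\theta(x)\le\theta. \tag{2}$$

**Theorem 2.1** *There are absolute constants $c,C>0$ such that for all $0<\sigma\le b$, $1\le n<N$ and $0\le t\le c\,\dfrac{\sigma^2}{b}\,\dfrac mN$ we have*
$$\tfrac18\,e^{-C\Phi(t)}\le R(t)\le C\,e^{-c\,\Phi(t)},$$
*where*
$$\Phi(t)=\frac{\theta Nt^2}{\sigma^2}+\psi_\theta\Big(1+\frac{Nt}{\sigma}\Big).$$

In a range where the new term is still growing, we also find the exact constant.

**Theorem 2.2** *Fix $\sigma$ and $b$, and put $\beta=\min(b,\sqrt3\,\sigma)$ and $\tau=Nt/\beta$. If $N,n,t$ vary so that $m\ge\sqrt N$, $\tau\to\infty$ and $\theta/\tau\to\infty$, then*
$$\log\frac1{R(t)}=(1+o(1))\,\tau\log\frac\theta\tau .$$

## 3 Discussion of the Results

If at most half of the items are audited, then $\Phi(t)\le1+2nt^2/\sigma^2$. In the range of Theorem 2.1, no statistic then improves the order of the exponent of [2].

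In the rest of this section $\sigma$ and $b$ are fixed, $N\to\infty$ and $n/N\to f\in(0,1)$. The exponent has a plateau:
$$\Phi(t)\to\frac f{1-f}\qquad\text{whenever}\quad N^{-1}\ll t\ll N^{-1/2}.$$
The best margin $w(\alpha)=\inf\{t\ge 0:R(t)\le\alpha\}$ consequently changes its order with $\alpha$.

**Corollary 3.1** *Fix $0<\alpha\le1/e$ and put $\eta=\log(1/\alpha)$. For all large $N$:*

1. *if $(1-f)\eta\le c$, then $w(\alpha)\le C\sigma\eta/N$;*
2. *if $(1-f)\eta\ge C$, then $c\,\sigma\sqrt{(1-f)\eta/n}\le w(\alpha)\le C\sigma\sqrt{(1-f)\eta/n}$.*

The worst-case mean squared error of $\bar X$ is asymptotically $(1-f)\sigma^2/n$. Under symmetry the optimal correction factor is much smaller when $f$ is near $1$.

**Corollary 3.2** *For all large $N$,*
$$c\,e^{-C/(1-f)}\,\frac{\sigma^2}n\le\inf_T\sup_{\mathcal P}\mathbb E(T-\mu)^2\le C\,e^{-c/(1-f)}\,\frac{\sigma^2}n .$$

The plateau is due to symmetry. Take populations with $j$ values $\sigma$ and $N-j$ values $0$, where $j$ is uniform on the integers in $[N/4,3N/4]$. The sample reduces to a hypergeometric count with point probabilities $O(N^{-1/2})$. For each count, an estimate is within $t$ of the mean for at most $1+2Nt/\sigma$ values of $j$. So without symmetry the worst-case success probability of every statistic tends to $0$ when $t=o(N^{-1/2})$.

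Part of the gain is elementary. The sample midrange equals $\mu$ whenever $y_1$ and $y_N$ are both drawn, so $R(0)\le2m/N$. Theorem 2.1 says that a margin of order $1/N$ reduces this probability to $Ce^{-cN/m}$, and that no margin $o(N^{-1/2})$ reduces it below $ce^{-CN/m}$.

The upper bounds use exact symmetry, and our constants are too crude for numerical use. We do not know whether the two cases of Corollary 3.1 are separated by a single critical level $\alpha(f)$.

## 4 The formal proofs and some explanations

A *Bernoulli sample* omits each item independently with probability $\varepsilon$. We put $q=1-\varepsilon$ and $\omega=q/\varepsilon$, so that $1/\varepsilon=1+\omega$. Let $a(y)$ and $x(y)$ be the multiplicities of the value $y$ in the population and in the Bernoulli sample. The $x(y)$ are independent with laws $B_{a(y)}$, where $B_k=\mathrm{Bin}(k,q)$. Throughout, $\beta=\min(b,\sqrt3\sigma)$.

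### 4.1 The statistic

We select a centre by pairwise tests, a general device due to Le Cam [8] and Birgé [4]. Our test is based on records.

Fix an integer $k\ge1$ and reals $u\ne v$. Put $d=|u-v|$ and $o=(u+v)/2$. Of the half-lines $(-\infty,o)$ and $[o,\infty)$, one contains $u$ and the other $v$; we call them the sides of $u$ and $v$. Define $\phi(y)=2u-y$ on the side of $v$, and $\phi(y)=2v-y$ on the side of $u$.

The map $\phi$ is injective, it interchanges the sides, and $|\phi(y)-o|=|y-o|+d$. Its range is the complement of $(o-d,o+d]$. Hence the *rays* $z,\phi z,\phi^2z,\dots$ with $z\in(o-d,o+d]$ partition $\mathbb R$.

Reading each ray from the outside inwards, define the record increments
$$\rho(y)=\Big(x(y)\wedge k-\max_{j\ge1}\big(x(\phi^jy)\wedge k\big)\Big)_+ .$$
Let $D_u$ and $D_v$ be the sums of $\rho$ over the sides of $u$ and $v$. We say that $u$ *beats* $v$ if $D_u>D_v$. Two points cannot beat each other. By telescoping,
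$$D_u+D_v\ge k\wedge D,\qquad\text{where } D=\sum_{\text{rays}}\ \max_{y\in\text{ray}}x(y). \tag{3}$$

The reason for this definition is that a population symmetric about $u$ has $a(y)=a(\phi y)$ on the side of $v$. A record on that side therefore requires an omitted item.

**Lemma 4.1** *Let the population belong to $\mathcal P$ and have centre $u$.*

*(a) If the sample has size $n'\ge1$, then $D\ge(n'/N)^{3/2}Nd/(\beta+3d)$.*

*(b) If $e^2k\varepsilon\le1$, then $\mathbb P\{D_v\ge D_u,\ D\ge k\}\le(e^2k\varepsilon)^{k/2}$.*

*Proof.* (a) A ray has at most $r/d+3/2$ points within distance $r$ of $u$. If $r_1\le\dots\le r_{n'}$ are the distances of the sample items from $u$, it follows that $di/D\le r_i+3d/2$. Taking $i=n'$, and then taking root mean squares over $i$, we obtain
$$\frac{dn'}D\le b+\frac{3d}2,\qquad \frac{dn'}{\sqrt3D}\le\sqrt{N/n'}\,\sigma+\frac{3d}2 .$$
Thus $dn'/D\le\sqrt{N/n'}\,(\beta+3d)$.

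(b) Put $\lambda=1/(ek\varepsilon)\ge e$. On one ray, reveal from the outside inwards the counts at the pairs $(\phi y,y)$ with $y$ on the side of $v$. Both points of such a pair have the same multiplicity $a$. If $a\wedge k$ does not exceed the largest truncated count seen so far, both increments vanish.

Otherwise mark $a\wedge k$ items at $\phi y$, and let $\xi$ of them be omitted. Then $\rho(\phi y)\ge1-\xi$ and $\rho(y)\le\xi$. The conditional expectation of $\lambda^{\rho(y)}e^{-\rho(\phi y)}$ is therefore at most
$$e^{-1}\,\mathbb E(e\lambda)^\xi\le e^{-1}\exp(k\varepsilon e\lambda)=1 .$$
If the innermost point of the ray is unpaired, it lies on the side of $u$ and contributes a factor at most $1$.

Only finitely many rays meet the population, and they are independent. Hence $\mathbb E\lambda^{D_v}e^{-D_u}\le1$. On the event in question, (3) gives $\lambda^{D_v}e^{-D_u}\ge(\lambda/e)^{k/2}$, and Markov's inequality applies. ∎

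**Proposition 4.2** *Let $t\ge0$, and let the integer $k\ge1$ and the number $\varepsilon$ satisfy*
$$\frac{2m}N\le\varepsilon\le\frac1{16k},\qquad k-1\le(1-3\varepsilon)\frac{2Nt}{\beta+6t}.$$
*Then $R(t)\le5k^2(e^2k\varepsilon)^{k/2}+2e^{-N\varepsilon/8}$.*

*Proof.* Draw $m'\sim\mathrm{Bin}(N,\varepsilon)$ and, if $m'\ge m$, discard $m'-m$ sample items at random. The first $N-m'$ items of a random ordering of the population form a Bernoulli sample. So we may couple our reduced sample with a Bernoulli sample in such a way that they agree when $m'\ge m$. By Chernoff's bounds, $m\le m'\le2N\varepsilon$ fails with probability at most $2e^{-N\varepsilon/8}$.

A *candidate* is a midpoint of one of the $k$ smallest and one of the $k$ largest items of the reduced sample. A *winner* is a candidate which beats every candidate at distance more than $2t$. Let $T$ be the midpoint of the smallest and the largest winner, or $0$ if there is none. Any two winners are within $2t$ of each other, so $|T-\mu|\le t$ whenever $\mu$ is a winner.

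The assumptions imply $N\ge32k$. Consider the $2k$ first and the $2k$ last items of the population. The Bernoulli sample omits $k$ or more of them with probability at most
$$\binom{4k}k\varepsilon^k\le(4e\varepsilon)^k\le(e^2k\varepsilon)^{k/2}.$$
If it omits fewer, then some pair $y_i,y_{N+1-i}$ with $i\le k$ is present, so $\mu$ is a candidate. Moreover, all candidates then belong to the nonrandom set
$$V=\{(y_i+y_{N+1-j})/2:\ 1\le i,j\le2k\}.$$

Let $v\in V$ with $|v-\mu|>2t$. If $m'\le2N\varepsilon$, Lemma 4.1(a) gives $D>k-1$, that is, $D\ge k$. Lemma 4.1(b) and a union bound over the at most $4k^2$ points of $V$ finish the proof. ∎

### 4.2 The upper bounds

*Theorem 2.1.* Put $L=1+Nt/\sigma$. The minimum of two bounds is at most their geometric mean. By (1) it therefore suffices to prove
$$R(t)\le Ce^{-c\psi_\theta(L)}\qquad\text{for } t\le\sigma m/N.$$
By (2) this is trivial if $\theta\le e^{16}$. Otherwise take
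$$k=\min\Big(1+\Big\lfloor\frac{Nt}{5\sigma}\Big\rfloor,\ \lfloor e^{-16}\theta\rfloor\Big),\qquad J=\sqrt{\frac N{km}},\qquad\varepsilon=\frac1{kJ}=\frac{Jm}N .$$
Then $1\le k\le m$, $J\ge\sqrt{\theta/k}\ge e^8$ and $\beta+6t\le8\sigma$, so Proposition 4.2 applies. Using $7k^2\le e^{2k}$ we find
$$R(t)\le5k^2e^kJ^{-k/2}+2e^{-kJ/8}\le e^{3k}J^{-k/2}\le J^{-k/8}\le e^{-\psi_\theta(k)/32}.$$
Either $k\ge L/6$ or $k\ge e^{-16}\theta/2$. Concavity in the first case, and (2) in the second, give $\psi_\theta(k)\ge c\,\psi_\theta(L)$.

*Theorem 2.2.* Here $\theta\le\sqrt N\le m$, so that
$$t\to0,\qquad\tau^2=o(N),\qquad\tau\log(\theta/\tau)=o(m). \tag{4}$$
In Proposition 4.2 take $\varepsilon=2m/N\sim2/\theta$, and the largest $k$ allowed by the second condition. Then $k\sim2\tau$ and $k\varepsilon\to0$. We obtain
$$R(t)\le\exp\big(-(1+o(1))\tau\log(\theta/\tau)\big)+2e^{-m/4},$$
and the last term is negligible by (4). ∎

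### 4.3 The parity of a change point

For the lower bounds we build populations from layers which can slide. If all layers are shifted by even amounts, the population has one centre; if all are shifted by odd amounts, it has another. We first show that the parity of a random shift is hard to detect.

For laws on a finite set put $\mathcal A(P,Q)=\sum\sqrt{PQ}$ and $\chi^2(Q,P)=\sum(Q-P)^2/P$. The affinity $\mathcal A$ is jointly concave and multiplicative over products. We use the standard inequalities
$$\mathcal A\ge(1+\chi^2)^{-1/2},\qquad2(1-\mathcal A)\le\chi^2,\qquad\sum\min(P,Q)\ge\tfrac12\mathcal A^2. \tag{5}$$
The first follows from Hölder's inequality; for the others see [13, Chapter 2].

For integers $k,W\ge1$ let $F=B_{k-1}\otimes B_k$, $G=B_k\otimes B_{k-1}$ and
$$P_j=F^{\otimes j}\otimes G^{\otimes(2W-1-j)},\qquad0\le j<2W .$$
Let $P$ and $Q$ be the averages of $P_j$ over even and over odd $j$. Put $\kappa(k,W)=-\log\mathcal A(P,Q)$.

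**Lemma 4.3** *We always have $\kappa(k,W)\le\log(1+\omega/k)$. If $W\le k\varepsilon$, then*
$$\kappa(k,W)\le\frac{C\omega}{kW}+4Wq^k .$$

The first bound is not summable in $k$. The factor $1/W$ in the second is what produces the plateau.

*Proof.* Since $B_{k-1}(x)/B_k(x)=(k-x)/(k\varepsilon)$, we have $\chi^2(B_{k-1},B_k)=\omega/k$. Therefore
$$\mathcal A(P_{2j},P_{2j+1})=\mathcal A(F,G)\ge(1+\omega/k)^{-1},$$
and concavity gives the first claim.

Now let $W\le k\varepsilon$. Then $k\ge1+\omega$, $q^k\le1/e$ and $\mathcal A(P,Q)\ge1/2$. Hence
$$\kappa(k,W)\le2(1-\mathcal A(P,Q))=\sum(\sqrt P-\sqrt Q)^2 .$$
The event that some count equals $k$ has the same probability under every $P_j$, at most $2Wq^k$. It contributes at most $4Wq^k$ to the sum. Conditioning on its complement replaces $B_k$ by $B_k(\,\cdot\mid x<k)$, and we mark the resulting laws with a tilde. By (5) it remains to bound $\chi^2(\tilde Q,\tilde P)$.

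For $x<k$ we have $B_k(x)^2/B_{k-1}(x)\le2B_{k+1}(x)$. Consequently
$$\sum_{x<k}\frac{(B_k-B_{k-1})^2}{B_{k-1}}\le2\sum_xB_{k+1}(x)\Big(\frac{x-kq}{k\varepsilon}\Big)^2=\frac{2\omega(k+1+\omega)}{k^2}\le\frac{4\omega}k .$$
The number $\chi=\chi^2(\tilde F,\tilde G)=\chi^2(\tilde G,\tilde F)$ thus satisfies
$$1+\chi=\frac{1+\omega/k}{1-q^k}\sum_{x<k}\frac{B_k^2}{B_{k-1}}\le\Big(1+\frac\omega k\Big)\frac{1-2q^k+4\omega/k}{1-q^k}\le1+\frac{15\omega}k .$$

Fix an even $l$ and put $Z_j=\tilde P_j/\tilde P_l$. Under $\tilde P_l$, the sequences $Z_l,Z_{l+1},\dots$ and $Z_l,Z_{l-1},\dots$ are independent martingales. Each consists of products of independent factors with mean $1$ and variance $\chi$. The increments $Z_{j+1}-Z_j$ are therefore orthogonal, with second moments at most $\chi(1+\chi)^{2W}$. Since $W\omega/k\le1$,
$$\sum\frac{(\tilde Q-\tilde P)^2}{\tilde P_l}=\mathbb E_{\tilde P_l}\Big(\frac1W\sum_{j=0}^{W-1}(Z_{2j+1}-Z_{2j})\Big)^2\le\frac{\chi(1+\chi)^{2W}}W\le\frac{C\omega}{kW}.$$
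Finally, $1/\tilde P$ is at most the average of $1/\tilde P_l$ over even $l$. ∎

For an integer $H\ge1$ choose
$$W_k=\max\Big(1,\big\lfloor\min\big(k\varepsilon,\sqrt{H/k}\big)\big\rfloor\Big),\qquad1\le k\le H .$$
Then $W_1=1$ and $\sum W_k\le\sum\sqrt{H/k}\le2H$. We claim that
$$\sum_{k=1}^H\kappa(k,W_k)\le C\psi_\omega(H). \tag{6}$$

Let $k_0$ be the largest $k\le H$ with $k\varepsilon<1$, so that $k_0-1\le\min(H,\omega)$. The terms with $k\le k_0$ add up to at most
$$\sum_{k\le k_0}\log\Big(1+\frac\omega k\Big)\le\psi_\omega(k_0)+\log\frac{k_0^{k_0}}{k_0!}\le\psi_\omega(H)+k_0-1\le3\psi_\omega(H).$$
Further terms exist only if $H>\omega$. For these, $W_k\le k\varepsilon$ and $1/W_k\le2/(k\varepsilon)+2\sqrt{k/H}$. Now
$$\sum_{k\ge1/\varepsilon}\frac1{k^2\varepsilon}\le2,\qquad\sum_{k\le H}\frac1{\sqrt{kH}}\le2,\qquad\sum_{k\ge1}k\varepsilon q^k=\omega .$$
So these terms add up to at most $C\omega$, and (2) gives (6).

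### 4.4 The populations

Let $M\ge8H^2$ be even. Start with the lengths $2W_k+4\sum_{i>k}W_i$, $1\le k\le H$, which lie between $2$ and $8H$. Increase them by $2$ in the cyclic order $1,\dots,H,1,\dots$ until their sum is $M$. The resulting even numbers $\ell_k$ satisfy
$$\ell_k\ge\ell_{k+1}+2W_k+2W_{k+1}\ \ (k<H),\qquad\ell_H\ge2W_H,\qquad|\ell_k-M/H|\le8H. \tag{7}$$

Put $p_k=2\sum_{i<k}W_i$. Given shifts $0\le j_k<2W_k$, let *layer* $k$ be the set of integer sites in $(p_k+j_k,\ p_k+j_k+\ell_k]$. The *staircase* has one item at each site of each layer, so $M$ items in all.

By (7), every possible position of layer $k+1$ lies inside every possible position of layer $k$. The shift $j_k$ therefore affects only the pairs of sites
$$(p_k+i,\ p_k+\ell_k+i),\qquad1\le i<2W_k,$$
and all these pairs, for all $k$, are disjoint. The multiplicities at such a pair are $(k-1,k)$ if $i\le j_k$, and $(k,k-1)$ otherwise. The sample counts at these pairs thus have the law $P_{j_k}$ of Section 4.3.

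Choose the shifts independently and uniformly, either all among the even values or all among the odd values. By (6), the two laws of the Bernoulli sample have affinity at least $e^{-C\psi_\omega(H)}$.

Next fix $0<z<s$, and give the items at site $i$ the value
$$\zeta(i)=(-1)^i\big(s(2i-\ell_1)+z\big).$$
Different pairs $(i,z)$ give different values, and none of them is $\pm s$. Also
$$\zeta(2i-1)+\zeta(2i)=2s,\qquad\zeta(2i)+\zeta(2i+1)=-2s .$$
With even shifts each layer is a union of pairs $\{2i-1,2i\}$, so the staircase is symmetric about $s$. With odd shifts each layer is a union of pairs $\{2i,2i+1\}$, so it is symmetric about $-s$. All occupied sites lie in $[1,\ell_1+1]$. The distance of any item from the centre is therefore at most
$$s(\ell_1+4)\le3sM/H. \tag{8}$$

It remains to pass to samples of fixed size. Put $\nu=\min(n,m)$.

**Lemma 4.4** *Consider two random populations in $\mathcal P$, each with finitely many possible outcomes, with centres $s$ and $-s$, where $s>t$. Let $P^+$ and $P^-$ be the laws of their Bernoulli samples for $\omega=\Lambda\theta$, $\Lambda\ge1$. Then*
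$$R(t)\ge\tfrac12\sum\min(P^+,P^-)-(4/\Lambda)^\nu .$$

*Proof.* Let $S$ be the size of the Bernoulli sample. If $S\ge n$, apply a given statistic to a random subsample of size $n$, and guess the centre from its sign. Otherwise guess arbitrarily. Each error probability of this test exceeds the worst-case error probability of the statistic by at most $\mathbb P\{S<n\}$. On the other hand, the two error probabilities add up to at least $\sum\min(P^+,P^-)$.

By Markov's inequality,
$$\mathbb P\{S<n\}\le\mathbb E\Lambda^{n-S}=\Lambda^n\Big(\frac{\Lambda n+m}N\Big)^{-N}.$$
If $n\le m$, then $((\Lambda n+m)/N)^N\ge(\Lambda/2)^{2n}$, because $(1+x/N)^N$ increases with $N$. If $m\le n$, the same power is at least $\Lambda^N(1-m/N)^N\ge\Lambda^N4^{-m}$. In both cases $\mathbb P\{S<n\}\le(4/\Lambda)^\nu$. ∎

**Proposition 4.5** *Let $r,H\ge1$ be integers with $8rH^2\le N$, let $0\le t<\sigma rH/(6N)$, and let $\Lambda\ge1$. Then*
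$$R(t)\ge\tfrac14\exp\big(-Cr\,\psi_{\Lambda\theta}(H)\big)-(4/\Lambda)^\nu .$$

*Proof.* Put $s=\sigma rH/(6N)$ and $\omega=\Lambda\theta$. Split $2\lfloor N/2\rfloor$ into $r$ even parts which differ by at most $2$. Each part lies between $8H^2$ and $2N/r$. Take the union of $r$ independent staircases of these sizes, with distinct values of $z$ and with all shifts of the same parity.

If $N$ is odd, add one item at the centre. This multiplies the affinity by $\varepsilon=e^{-\psi_\omega(1)}$. By (8), every item is within $\sigma$ of the centre, so the populations belong to $\mathcal P$. Their affinity is at least $e^{-Cr\psi_\omega(H)}$. Now use (5) and Lemma 4.4. ∎

### 4.5 The lower bounds

*Theorem 2.1.* First let $t<\sigma/N$. Take the two arithmetic progressions with $N$ terms, step $2\sigma/N$ and centres $\pm\sigma/N$. They belong to $\mathcal P$ and share $N-1$ values, so the laws of their samples have overlap $m/N$. Hence
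$$R(t)\ge\frac m{2N}=\tfrac12e^{-\psi_\theta(1)}\ge\tfrac12e^{-\Phi(t)}.$$

Now let $\sigma/N\le t\le\gamma\sigma m/(7N)$, where the absolute constant $\gamma\le1/16$ is chosen below. Put
$$K=\lfloor6Nt/\sigma\rfloor+1,\qquad\Lambda=100(1+\theta/K),\qquad\Psi=\psi_\theta(K)+\theta K^2/N .$$
Then $K\le7Nt/\sigma\le\gamma m$ and $\Psi\le49\,\Phi(t)$. We choose $r$ and $H$ as follows.

- If $8K^2\le N$, take $r=1$ and $H=K$. Since $1+100x(1+x)\le(1+x)^{200}$ for $x\ge0$, we have $\psi_{\Lambda\theta}(K)\le200\,\psi_\theta(K)$.
- If $8K^2>N$, take $H=\lfloor N/(16K)\rfloor$ and $r=\lceil K/H\rceil$. Then $1\le H\le K$ and $K\le rH\le2K$, whence $8rH^2\le N$ and $r\le64K^2/N$. Also $\theta/K\le N/K^2<8$, so $\Lambda\le900$ and $r\psi_{\Lambda\theta}(H)\le C\theta K^2/N$.

In both cases Proposition 4.5 gives
$$R(t)\ge\tfrac14e^{-C_1\Psi}-(4/\Lambda)^\nu,$$
with an absolute constant $C_1$ that does not depend on $\gamma$.

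From $1\le K\le\gamma m$ we get
$$\theta K^2/N\le\gamma\nu,\qquad\psi_\theta(K)\le\gamma m\log(1+\theta/K),\qquad\psi_\theta(K)\le\theta\le\gamma n .$$
Thus $\Psi\le2\gamma\nu\,(1+\log(1+\theta/K))$. Choose $\gamma\le1/(2C_1)$. Then
$$e^{-C_1\Psi}\ge\Big(\frac{100}{e\Lambda}\Big)^\nu\ge8\Big(\frac4\Lambda\Big)^\nu ,$$
and so $R(t)\ge\frac18e^{-C_1\Psi}$. Since $\sigma^2/b\le\sigma$, the stated range of $t$ is covered.

*Theorem 2.2.* Fix $\delta>0$ and take
$$s=(1+\delta)t,\qquad H=\lceil(1+2\delta)\tau\rceil,\qquad\Lambda=100.$$
Then $H\varepsilon\to0$, so eventually all $W_k$ equal $1$. By (4), $H^2=o(N)$. Use one staircase with $M=2\lfloor N/2\rfloor$, and add a central item if $N$ is odd.

By (7), the endpoints of all layers are $\ell_1/2\pm(1+o(1))N/(2H)$, uniformly. The distances of the items from the centre are therefore at most $(1+o(1))sN/H$, and their mean square is $(1+o(1))(sN/H)^2/3$. Since $sN/H\le\beta(1+\delta)/(1+2\delta)$, the populations eventually belong to $\mathcal P$.

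For layer $k$, both $F$ and $G$ give the counts $(k-1,k-1)$ the probability $k\varepsilon q^{2k-2}$, which is eventually at least $k\varepsilon/2$ for all $k\le H$. The central item is omitted with probability $\varepsilon$. The overlap of two product measures is at least the product of the overlaps, so Lemma 4.4 yields
$$R(t)\ge\tfrac12\,\varepsilon\,H!\,(\varepsilon/2)^H-25^{-m}.$$
The first term equals $\exp\big(-(1+2\delta+o(1))\tau\log(\theta/\tau)\big)$, and the second is negligible by (4). Let $\delta\to0$. ∎

### 4.6 The corollaries

Recall that $1+\theta\to1/(1-f)$. All margins used below tend to $0$, so Theorem 2.1 applies for large $N$.

*Corollary 3.1.* There is an absolute constant $C_2$ such that $\Phi(t)\ge C_2\eta$ implies $R(t)\le\alpha$. If $(1-f)\eta$ is small enough, then eventually $\theta\ge2C_2\eta$. By (2), the margin $t=2C_2\sigma\eta/N$ then suffices.

For the second part take $t=u\sigma\sqrt{\eta/(\theta N)}$ and note that $\theta N\sim n/(1-f)$. We have $u^2\eta\le\Phi(t)\le u^2\eta+\theta$. The choice $u^2=C_2$ gives $R(t)\le\alpha$. If $u$ is a small absolute constant and $\eta/(1+\theta)$ is large enough, the lower bound of Theorem 2.1 gives $R(t)>\alpha$.

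*Corollary 3.2.* Put $s=\sigma/\sqrt n$. The worst-case mean squared error is at least $s^2R(s)$, and $\Phi(s)\le2(1+\theta)$. This gives the lower bound.

For the upper bound put $t=\sigma N^{-3/4}$. Theorem 2.1 provides a statistic $T$ with $\mathbb P\{|T-\mu|>t\}\le Ce^{-c\theta}$. Let $T'$ be the point of $[\bar X-s,\bar X+s]$ nearest to $T$. By (1), this interval misses $\mu$ with probability at most $2e^{-\theta/8}$. Hence $|T'-\mu|\le t$ outside an event of probability at most $Ce^{-c\theta}$.

We always have $|T'-\mu|\le s+|\bar X-\mu|$. By [7, Theorem 4],
$$\mathbb E(\bar X-\mu)^4\le3s^4+b^2\sigma^2/n^3\le4s^4$$
for large $N$. The Cauchy–Schwarz inequality now gives $\mathbb E(T'-\mu)^2\le t^2+Cs^2e^{-c\theta/2}$, and $t^2=o(s^2)$. ∎
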